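# SIMULTANEOUS ONE-SIDED STRONG LAWS AND THEIR COST IN RATE

Claude

*Autonomous unpublished manuscript*

A single array of distribution-free rank weights is constructed under which the weighted average of $f(X_1),\dots,f(X_n)$ converges to its mean from one side, for every i.i.d. sequence and every Borel $f$ with a finite moment of some order $p>1$. The side depends on $f$ and on the distribution, but is not random. The same holds for analytic functions of finitely many such averages. In $\mathbb R^d$, outside one null set, all quantiles of order in $(0,1)$ of all polynomials converge. For fixed $p\in(1,2]$, the error can be kept within any prescribed divergent factor of the classical almost-sure rate, but no weights with this property achieve a bounded factor. For $p=1$ no such weights exist. Finally, one-sided convergence on every interval is compatible with the Chung–Smirnov rate, throughout a density-ratio neighborhood of $F$, if and only if $F$ is purely atomic and the square roots of its atoms are summable.

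*AMS 2020 subject classifications.* Primary 60F15; secondary 62G30, 62G20.

*Key words and phrases.* One-sided strong laws, rank weights, law of the iterated logarithm, Müntz's theorem, convergence of quantiles.

## 0. Introduction.

The average of nondegenerate i.i.d. integrable random variables crosses its limit infinitely often. Gilat and Hill (1992) removed this oscillation by giving slightly more weight to the larger observations. In terms of the empirical distribution function $F_n$, their estimator is
$$\tilde G_n=F_n+\tfrac12 n^{2-\alpha}(F_n^2-F_n).\tag{1}$$
For $2<\alpha<5/2$, each quantile of $\tilde G_n$ converges almost surely. If $E|X|^p<\infty$ for some $p>1$, and $\alpha$ is close enough to 2, the mean of $\tilde G_n$ converges from above. However, (1) does not stop the oscillation on intervals, and the median of $|X|$ under $\tilde G_n$ may diverge (Example 2.1).

The question addressed here is how many oscillations one system of weights can remove, and at what cost. It will be shown that
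$$G_n=F_n+t_n\sum_{q\text{ prime}}q^{-s_n}(F_n^q-F_n),\tag{2}$$
with suitable constants $t_n\to0$ and $s_n\to\infty$, gives one-sided convergence for *every* Borel function having a moment of order greater than 1. It does the same for every analytic function of finitely many such averages. The term $q=2$ is a correction of the form (1). The primes are used because their reciprocals have infinite sum and because factorization is unique.

Two lower bounds show where the improvement ends. First, weights that give one-sided convergence for all distributions and all $f\in L^p$, $1<p\le2$, can approach the classical rate within any divergent factor but cannot attain it. Second, the iterated logarithm rate is lost, for any estimator whatever, as soon as one passes from half-lines to intervals. The distributions near which this happens are determined exactly.

The closest earlier results are those of Gilat and Hill. Their law for order statistics was extended to stationary sequences by Aaronson, Burton, Dehling, Gilat, Hill and Weiss (1996). Corrections that dominate the iterated logarithm were also used by Feldman and Tucker (1966) for nonunique quantiles, and by Blanchard and Jaffe (2022) for Fréchet mean sets. Farrell (1964) and Duchi and Haque (2024) proved lower bounds of iterated logarithm order for sequential inference on one parameter. The bounds below show that simultaneous one-sidedness forces a strictly larger order.

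Several ideas are borrowed. Removing degeneracies by perturbations of successively smaller orders is familiar from linear programming and computational geometry [Charnes (1952), Edelsbrunner and Mücke (1990)]. Turning a power series into a Dirichlet series by substituting $q^{-s}$ is due to Bohr (1913). Müntz's theorem is a standard tool in the moment problem for order statistics [see Huang (1989)]. The lower bound for $p<2$ uses rare large values as in Bahadur and Savage (1956), and a category argument in the spirit of Dembo and Peres (1994).

Section 1 gives an estimate for sample maxima. Sections 2 and 3 treat the strong law and the Glivenko–Cantelli theorem for (2), and Sections 4 and 5 the two lower bounds.

The variables $X,X_1,X_2,\dots$ are i.i.d. with distribution $F$, and $X_{1:n}\le\dots\le X_{n:n}$ are the order statistics. A distribution and its distribution function share one symbol, $G[f]=\int f\,dG$, and $\|G-F\|=\sup_x|G(x)-F(x)|$. The power $F^q$ is thus the law of $\max(X_1,\dots,X_q)$. Put
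$$\rho_p(n)=n^{1/p-1}\quad(1\le p<2),\qquad \rho_2(n)=\sqrt{n^{-1}\log\log n},$$
with $\rho_2(1)=\rho_2(2)=1$. Three classical almost-sure laws will be used:

- If $1\le p<2$ and $F[|f|^p]<\infty$, then $F_n[f]-F[f]=o(\rho_p(n))$ (Marcinkiewicz–Zygmund).
- If $F[f^2]<\infty$, then $\limsup\pm(F_n[f]-F[f])/\rho_2(n)=\sqrt{2\operatorname{Var}f(X)}$ (Hartman–Wintner).
- $\|F_n-F\|=O(\rho_2(n))$ (Chung–Smirnov).

## 1. A strong law with a rate for sample maxima.

The following lemma is a routine quantitative relative of Theorem 1.1 of Gilat and Hill (1992). Without loss of generality, $X_i=F^{-1}(U_i)$ with $U_1,U_2,\dots$ i.i.d. uniform on $(0,1)$. For integrable $f$ and integers $q\ge1$,
$$F^q[f]=\int_0^1 f(F^{-1}(u))\,qu^{q-1}\,du,\qquad F_n^q[f]=\sum_{i=1}^n\frac{i^q-(i-1)^q}{n^q}f(X_{i:n}).\tag{3}$$
In particular,
$$|F^q[f]|\le qF[|f|],\qquad |F_n^q[f]|\le qF_n[|f|].\tag{4}$$

**LEMMA 1.1.** *If $1<p\le2$ and $f:\mathbb R\to\mathbb R^d$ is Borel with $E|f(X)|^p<\infty$, then almost surely*
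$$\sup_nF_n[|f|]<\infty\quad\text{and}\quad F_n^q[f]-F^q[f]=O(\rho_p(n))\ \text{ for each }q\ge1.\tag{5}$$

PROOF. The first assertion follows from the strong law. Let $\Delta_n$ be the Kolmogorov distance between the empirical distribution of $U_1,\dots,U_n$ and the uniform distribution. By the mean value theorem, the $i$th coefficient in (3) equals $q\xi_i^{q-1}/n$ for some $\xi_i\in[(i-1)/n,i/n]$. Since $|\xi_i-U_{i:n}|\le\Delta_n$,
$$\Big|F_n^q[f]-\frac1n\sum_{i=1}^nqU_i^{q-1}f(X_i)\Big|\le q^2\Delta_nF_n[|f|].\tag{6}$$
The right side is $O(\rho_2(n))$, hence $O(\rho_p(n))$, almost surely. The summands on the left are i.i.d., with mean $F^q[f]$ and finite $p$th moment, so (5) follows from the classical laws. □

## 2. A one-sided strong law for all functions.

**DEFINITION.** Random variables $Y_n$ converge to a constant $y$ *one-sidedly* if $Y_n\to y$ a.s. and at least one of the events $\{Y_n\ge y\text{ for all large }n\}$, $\{Y_n\le y\text{ for all large }n\}$ has probability 1.

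**EXAMPLE 2.1.** Let $X$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and let $\alpha>2$. By (1),
$$\tilde G_n\{0\}-F_n\{0\}=\tfrac12n^{2-\alpha}F_n\{0\}\big(F_n(0)+F_n(-1)-1\big)=o(\rho_2(n))\quad\text{a.s.}$$
By the Hartman–Wintner law, $\tilde G_n\{0\}-\frac12$ takes both signs infinitely often. The median of $|X|$ under $\tilde G_n$ therefore takes each of the values 0 and 1 infinitely often.

**DEFINITION.** Let $1<p\le2$. Constants $s_n\ge3$ and $0<t_n\le1$ are *$p$-admissible* if $s_n\to\infty$ and
$$K^{s_n}\Big(t_n+\frac{\rho_p(n)}{t_n}\Big)\to0\quad\text{for every }K\ge1.\tag{7}$$

The choice
$$t_n=1/\log(n+2),\qquad s_n=3+\sqrt{\log\log(n+2)}\tag{8}$$
is admissible for all $p\in(1,2]$ at once. Given $p$ and any sequence $L_n\to\infty$, put $l_n=\max\{1,\min(L_n,\rho_p(n)^{-1/2})\}$. Then
$$t_n=l_n\rho_p(n),\qquad s_n=3+\sqrt{\log l_n}\tag{9}$$
is $p$-admissible, because $t_n\le1/l_n=\rho_p(n)/t_n$ and $K^{s_n}=l_n^{o(1)}$.

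From now on, sums over $q$ run over the primes. The measure (2) gives $X_{i:n}$ the weight
$$\frac1n+t_n\sum_qq^{-s_n}\Big(\frac{i^q-(i-1)^q}{n^q}-\frac1n\Big).$$
These weights are positive, increase with $i$, sum to 1 and do not involve $F$.

**THEOREM 2.2.** *Let $1<p\le2$, and define $G_n$ by (2) with $p$-admissible constants. Let $F$ be any distribution, let $f:\mathbb R\to\mathbb R^d$ be Borel with $E|f(X)|^p<\infty$, and put $\mu=F[f]$.*

(i) *$G_n[f]-\mu=o(t_n)$ a.s.*

(ii) *If $\Phi$ is real-analytic near $\mu$, then $\Phi(G_n[f])\to\Phi(\mu)$ one-sidedly. More precisely, either $\Phi(G_n[f])=\Phi(\mu)$ for all large $n$ a.s., or there are a nonrandom $c\ne0$ and nonrandom integers $m\ge1$, $N\ge2$ such that*
$$\Phi(G_n[f])-\Phi(\mu)\sim c\,t_n^mN^{-s_n}\quad\text{a.s.}$$

(iii) *If $d=1$ and $f(X)$ is nondegenerate, there is a least prime $q$ with $F^q[f]\ne\mu$, and for this $q$,*
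$$G_n[f]-\mu\sim(F^q[f]-\mu)\,t_nq^{-s_n}\quad\text{a.s.}$$

PROOF. Subtracting a constant from $f$, assume $\mu=0$. Put
$$v_q=F^q[f],\qquad \gamma(s)=\sum_qq^{-s}v_q,\qquad y_n=G_n[f]/t_n.$$
By (4), the series converges absolutely for $s\ge3$, and $\gamma(s)\to0$ as $s\to\infty$. By (2),
$$y_n-\gamma(s_n)=\Big(\frac1{t_n}-\sum_qq^{-s_n}\Big)F_n[f]+\sum_qq^{-s_n}(F_n^q[f]-v_q).$$
Fix $K\ge2$ and a sample sequence satisfying (5). The first term on the right, and the finitely many summands with $q\le K$, are $O(\rho_p(n)/t_n)$. By (4), the remaining summands total at most a constant times $\sum_{q>K}q^{1-s_n}\le K^{3-s_n}$. Hence (7) gives
$$y_n=\gamma(s_n)+O(K^{-s_n})\quad\text{for every }K\ge2.\tag{10}$$
This proves (i).

Let $V\subset\mathbb R^d$ be the linear span of the $v_q$, $q$ prime. If $a\perp V$, then by (3),
$$\int_0^1a\cdot f(F^{-1}(u))\,u^k\,du=0$$
for $k=0$ and for every $k$ of the form $q-1$. Müntz's theorem states that $1,u^{k_1},u^{k_2},\dots$ span a dense subspace of $C[0,1]$ whenever the $k_j$ are distinct positive integers with $\sum1/k_j=\infty$. Since $\sum_q1/q=\infty$, it follows that $a\cdot f(X)=0$ a.s. Therefore
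$$f(X)\in V\quad\text{and}\quad y_n\in V\text{ for all }n,\qquad\text{a.s.}\tag{11}$$

If $\Phi$ is constant on a neighborhood of 0 in $V$, the first alternative in (ii) holds. Otherwise there is a nonzero homogeneous polynomial $h$ on $V$, of degree $m\ge1$, such that
$$\Phi(y)-\Phi(0)=h(y)+O(|y|^{m+1})\quad\text{as }y\to0\text{ in }V.$$
Let $B$ be the symmetric $m$-linear form on $V$ with $B(y,\dots,y)=h(y)$. Then
$$h(\gamma(s))=\sum_{q_1,\dots,q_m}\frac{B(v_{q_1},\dots,v_{q_m})}{(q_1\cdots q_m)^s}=\sum_{k\ge2}c_kk^{-s},$$
with absolute convergence for $s\ge3$. Two tuples of primes with the same product are permutations of each other. Thus $c_{q_1\cdots q_m}$ is a positive integer multiple of $B(v_{q_1},\dots,v_{q_m})$. Since $B\neq0$ and the $v_q$ span $V$, some $c_k$ is nonzero. If $c_N$ is the first such coefficient, then
$$h(\gamma(s))=c_NN^{-s}+O((N+1)^{-s}).$$
Apply (10) and (7) with $K=N+1$. As $h$ is Lipschitz on bounded sets,
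$$\Phi(t_ny_n)-\Phi(0)=t_n^m\big(h(y_n)+O(t_n)\big)=t_n^m\big(c_NN^{-s_n}+O((N+1)^{-s_n})\big).$$
This proves (ii).

In (iii), (11) shows that some $v_q$ is nonzero. For the least such $q$, $\gamma(s)\sim v_qq^{-s}$, and (10) with $K=q+1$ finishes the proof. □

A set is *semialgebraic* if it is a finite Boolean combination of sets $\{g>0\}$ with $g$ a polynomial. A function is semialgebraic if its graph is. Its sublevel sets are then semialgebraic, by the Tarski–Seidenberg theorem.

**COROLLARY 2.3.** *Under the hypotheses of Theorem 2.2, if $\Psi:\mathbb R^d\to\mathbb R$ is semialgebraic, whether continuous or not, then $\Psi(G_n[f])$ converges a.s. to a nonrandom limit in $[-\infty,\infty]$.*

PROOF. By (ii), the sign (positive, negative or zero) of any given polynomial at $G_n[f]$ is a.s. eventually equal to a nonrandom value. So for each rational $a$, either $\Psi(G_n[f])\le a$ eventually a.s., or $\Psi(G_n[f])>a$ eventually a.s. The limit is the infimum of the rationals of the first kind. □

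**REMARKS.** If $f$ is nondecreasing and $f(X)$ is nondegenerate, then $F^2[f]>F[f]$, so the convergence is from above. For $f(x)=x$ this is the conclusion of Gilat and Hill, and with (8) the weights no longer depend on $p$.

Analyticity cannot be weakened to smoothness, whatever the estimator. Suppose that a.s. $Y_n\to\mu$ and $Y_n\ne\mu$ infinitely often. Choose $a_j\downarrow0$ recursively so that $(Y_n)$ visits the shell $\{a_{j+1}<|y-\mu|<a_j\}$ with probability at least $1-2^{-j}$. There is a $C^\infty$ function $\Phi$ with $\Phi(\mu)=0$ and with sign $(-1)^j$ on the $j$th shell. By the Borel–Cantelli lemma, $\Phi(Y_n)$ takes both signs infinitely often a.s.

## 3. A one-sided Glivenko–Cantelli theorem in $\mathbb R^d$.

Fix a Borel isomorphism of $\mathbb R^d$ onto $\mathbb R$ (the identity if $d=1$), and use it to order the points of $\mathbb R^d$. Then $F^q$, $F_n^q$ and $G_n$ are defined for observations in $\mathbb R^d$, and the preceding results apply to them. Let $\mathscr C_r$ be the class of Boolean combinations of at most $r$ sets $\{g>0\}$, each $g$ a polynomial of degree at most $r$. The next theorem needs no moment assumption, and one null set serves for all its assertions.

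**THEOREM 3.1.** *Define $G_n$ with 2-admissible constants, and let $F$ be any distribution on $\mathbb R^d$. With probability 1, all of the following hold.*

(i) *For every $r$, $\sup_{A\in\mathscr C_r}|G_n(A)-F(A)|=o(t_n)$.*

(ii) *For every semialgebraic $A$ with $0<F(A)<1$, the difference $G_n(A)-F(A)$ eventually has the sign of $F^q(A)-F(A)$, where $q$ is the least prime for which the latter is nonzero.*

(iii) *For every semialgebraic $g:\mathbb R^d\to\mathbb R$ and every $\beta\in(0,1)$, the quantile $\sup\{x:G_n(g\le x)\le\beta\}$ converges to a nonrandom endpoint of the interval of $\beta$-quantiles of $g(X)$.*

(iv) *If $F$ has an atom, then for all large $n$, $G_n$ has a unique heaviest atom. It is the last, in the chosen order, of the heaviest atoms of $F$.*

PROOF. The sets $A\times(w,\infty)$, with $A\in\mathscr C_r$ and $w\in\mathbb R$, form a Vapnik–Chervonenkis class [Dudley (1978)]. Their indicators are jointly Borel in the point and a finite-dimensional parameter. On any such class, the empirical measure of an i.i.d. sample is a.s. uniformly within $O(\rho_2(n))$ of the true measure [Dudley (1978), Kuelbs and Dudley (1980)]. Apply this to the pairs $(X_i,U_i)$. For $q\ge2$,
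$$qu^{q-1}=\int_0^1q(q-1)w^{q-2}1\{u>w\}\,dw,$$
so (6) shows that, outside one null set,
$$\sup_{A\in\mathscr C_r}|F_n^q(A)-F^q(A)|=O(\rho_2(n))\quad\text{for all integers }q,r\ge1.\tag{12}$$

(i) Use (12) with $q=1$, (7), and the bound $|G_n(A)-F_n(A)|\le t_n\sum_qq^{-s_n}$.

(ii) The asymptotic relation in Theorem 2.2(iii) was derived for every sample sequence satisfying (5). By (12), (5) holds for all semialgebraic indicators at once.

(iii) Let $[a,b]$ be the interval of $\beta$-quantiles. By (i), all limit points of the sample quantile lie in $[a,b]$. Suppose $a<b$. The sets $\{g\le x\}$, $a<x<b$, have probability $\beta$ and differ by $F$-null sets. Since $F^q\ll F$, (ii) assigns them all the same sign. If it is negative, then for each such $x$ the sample quantile is eventually at least $x$, so the limit is $b$. If it is positive, the limit is $a$.

(iv) Singletons belong to $\mathscr C_2$. By (i), the heaviest atoms of $G_n$ are eventually among the finitely many heaviest atoms of $F$. If $x<y$ are two of these, then $f=1_{\{y\}}-1_{\{x\}}$ has $F[f]=0$, and $F^2[f]>0$ by (3). By Theorem 2.2(iii), $G_n\{y\}>G_n\{x\}$ eventually. □

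## 4. The classical rates cannot be attained.

A *weighting* is a sequence $W_n[f]=\sum_{i\le n}\alpha_{i,n}f(X_i)$, where the $\alpha_{i,n}$ are real Borel functions of $(X_1,\dots,X_n)$. They need not be positive, sum to 1 or depend only on ranks.

**THEOREM 4.1.** *Let $1\le p\le2$, and let $(L_n)$ be positive and nondecreasing. The following are equivalent.*

(a) *There is a weighting such that, for every $F$ and every real $f\in L^p(F)$, $W_n[f]\to F[f]$ one-sidedly and $W_n[f]-F[f]=O(L_n\rho_p(n))$ a.s.*

(b) *$p>1$ and $L_n\to\infty$.*

For $p=2$, it is not enough to know that each one-sided estimator has a large error infinitely often. Many errors must be large at the same time, and the next lemma supplies such times. Call a set $S$ of positive integers *thin* if $\sum_{k\in S}1/k<\infty$. A finite union of thin sets omits infinitely many integers. Put $n_k=k^k$.

Let $R,I_1,I_2,\dots$ be finitely or countably many disjoint Borel sets, with $p_j=F(I_j)>0$ and $\sum p_j\le F(R)$. Let $0<\varepsilon\le1/8$, and let the $\theta_j$ be independent and uniform on $[-\varepsilon,\varepsilon]$. Define a random distribution $F_\theta$ by
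$$\frac{dF_\theta}{dF}=1+\sum_j\theta_j\Big(1_{I_j}-\frac{p_j}{F(R)}1_R\Big).\tag{13}$$
This density is within $\varepsilon$ of 1.

**LEMMA 4.2.** *Given $\theta$, let $X_1,X_2,\dots$ be i.i.d. with law $F_\theta$. Fix $j$ and a bounded Borel $f$ with $f=1$ on $I_j$ and $f=0$ on $R$. Let $T_n$ be real Borel functions of $(X_1,\dots,X_n)$. Almost surely, if $T_n-F_\theta[f]$ is eventually nonnegative or eventually nonpositive, then*
$$|T_{n_k}-F_\theta[f]|>\tfrac19\sqrt{p_j}\,\rho_2(n_k)\quad\text{for all }k\text{ outside a thin set.}$$

PROOF. Condition on the $\theta_i$ with $i\ne j$. Write $\vartheta=\theta_j$, and let $F_*$ be $F_\theta$ with $\theta_j$ replaced by 0. Then
$$\frac{dF_\theta}{dF_*}=1+\vartheta g,\qquad g=1_{I_j}-\frac{p_j}{F_*(R)}1_R.$$
Here $F_*(R)\ge F(R)-\sum_{i\ne j}p_i\ge p_j$. Hence $|g|\le1$, $F_*[g]=0$, and $\tau^2:=F_*[g^2]$ lies in $[p_j,2p_j]$. Put
$$Y_k=\frac{T_{n_k}-F_*[f]}{p_j},\qquad\delta_k=\frac{\rho_2(n_k)}{6\tau}.$$
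Then $T_{n_k}-F_\theta[f]=p_j(Y_k-\vartheta)$ and $p_j\delta_k\ge\frac19\sqrt{p_j}\,\rho_2(n_k)$. It suffices to show that, a.s. on the event $D=\{Y_k\ge\vartheta\text{ eventually}\}$, one has $Y_k>\vartheta+\delta_k$ outside a thin set. The other side follows on changing the signs of $\vartheta$, $g$ and $Y_k$.

Let $\ell_k(x)=\sum_{i\le n_k}\log(1+xg(X_i))$, and let $\hat\vartheta_k$ be its least maximizer on $[-\varepsilon,\varepsilon]$. Let $\Gamma_k$ be the event that $F_{n_k}[g^2]\in[\frac34\tau^2,\frac32\tau^2]$. Since $F_\theta[g^2]\in[\frac78\tau^2,\frac98\tau^2]$, Chebyshev's inequality gives $P(\Gamma_k^c)=O(1/n_k)$. On $\Gamma_k$,
$$\tfrac12n_k\tau^2\le-\ell_k''(x)\le2n_k\tau^2\qquad(|x|\le\varepsilon),\tag{14}$$
and so $\ell_k(\hat\vartheta_k)\ge\ell_k(\vartheta)$ implies $|\hat\vartheta_k-\vartheta|\le4|\ell_k'(\vartheta)|/(n_k\tau^2)$. Given $\vartheta$, $\ell_k'(\vartheta)$ is a sum of $n_k$ i.i.d. centered variables bounded by 2. Hoeffding's inequality therefore yields constants $C,c>0$, depending only on $\tau$, with
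$$P(|\hat\vartheta_k-\vartheta|>x)\le C/n_k+2e^{-cn_kx^2}\qquad(x>0).$$
Now $n_k\tau^2\delta_k^2\sim(\log k)/36$ and $n_{k+1}\ge kn_k$. With $E_k=\{|\hat\vartheta_{k+1}-\vartheta|>\delta_k\}$, it follows that
$$\sum_kP(E_k)<\infty,\qquad\sum_k\frac1kP(|\hat\vartheta_k-\vartheta|>\delta_k)<\infty.\tag{15}$$
In particular $\hat\vartheta_k\to\vartheta$ a.s.

Let $\mathscr F_k=\sigma(X_1,\dots,X_{n_k})$. The conditional density of $\vartheta$ given $\mathscr F_k$ is proportional to $e^{\ell_k}$ on $[-\varepsilon,\varepsilon]$. Almost surely, for all large $k$, $\Gamma_k$ occurs and $[\hat\vartheta_k,\hat\vartheta_k+5\delta_k]\subset(-\varepsilon,\varepsilon)$, so that $\ell_k'(\hat\vartheta_k)=0$. Then (14) gives
$$P(\vartheta>\hat\vartheta_k+4\delta_k\mid\mathscr F_k)\ge\frac{\delta_k\exp(-25n_k\tau^2\delta_k^2)}{\int_{\mathbb R}\exp(-n_k\tau^2x^2/4)\,dx}=k^{-25/36+o(1)}.$$

Consider $B_k=\{Y_k<\hat\vartheta_{k+1}-\delta_k\}\in\mathscr F_{k+1}$. This event occurs if $Y_k\le\hat\vartheta_k+2\delta_k$, $\vartheta>\hat\vartheta_k+4\delta_k$ and $E_k$ fails. Hence, a.s. for all large $k$,
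$$P(B_k\mid\mathscr F_k)\ge\frac1k1\{Y_k\le\hat\vartheta_k+2\delta_k\}-P(E_k\mid\mathscr F_k).\tag{16}$$
On the other hand, $B_k\setminus E_k\subset\{Y_k<\vartheta\}$, so a.s. on $D$ only finitely many $B_k$ occur. By Lévy's conditional Borel–Cantelli lemma, $\sum P(B_k\mid\mathscr F_k)<\infty$ a.s. on $D$. By (15) and (16), both
$$\{k:Y_k\le\hat\vartheta_k+2\delta_k\}\quad\text{and}\quad\{k:|\hat\vartheta_k-\vartheta|>\delta_k\}$$
are thin a.s. on $D$. Outside their union, $Y_k>\vartheta+\delta_k$. □

PROOF OF THEOREM 4.1. Theorem 2.2 with the constants (9) shows that (b) implies (a). Suppose that (a) holds and (b) fails, and put
$$e_n(f)=\frac{W_n[f]-F[f]}{\rho_p(n)}.$$
Then $\sup_n|e_n(f)|<\infty$ a.s. for every $F$ and every $f\in L^p(F)$. If $p=1$, even $e_n(f)\to0$ a.s.

THE CASE $p=2$. Use (13) with masses $\frac14,\frac14,\frac12$ on $I_1=\{1\}$, $I_2=\{2\}$, $R=\{3\}$. Let $u_n$ and $u'_n$ be the normalized errors $e_n(1_{I_1})$ and $e_n(1_{I_2})$ under $F_\theta$. Fix a positive integer $J$. Apply Lemma 4.2 to $1_{I_1}+a1_{I_2}$ and to $a1_{I_1}+1_{I_2}$, for each multiple $a$ of $1/J$ in $[-1,1]$. Almost surely there are infinitely many $n$ at which
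$$|u_n+au'_n|>\tfrac1{18}\quad\text{and}\quad|au_n+u'_n|>\tfrac1{18}\qquad\text{for all these }a.$$
If, say, $|u_n|\le|u'_n|$, then one of these $a$ satisfies $|u_n+au'_n|\le|u'_n|/J$. Thus $\max(|u_n|,|u'_n|)>J/18$ infinitely often. Since $J$ is arbitrary, Fubini's theorem gives a $\theta$ for which $(u_n,u'_n)$ is a.s. unbounded under $F_\theta$, a contradiction.

THE CASE $1\le p<2$. Let $F$ be uniform on $(0,1)$, and let $\mathscr N$ be the space of $f\in L^p$ such that $e_n(f)\to0$ in probability. Each $e_n$ is a continuous linear map from $L^p$ to the space of random variables with convergence in probability, and the family $(e_n)$ is pointwise bounded. A pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous [Rudin (1991), Theorem 2.6]. Hence $\mathscr N$ is closed.

Moreover, $\mathscr N$ has codimension at most 1. Indeed, given $f,g\in L^p$, put $f_\phi=f\cos\phi+g\sin\phi$. Since $\sup_n(|e_n(f)|+|e_n(g)|)<\infty$ a.s., the sets
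$$\{\phi:\liminf e_n(f_\phi)\ge0\text{ a.s.}\}\quad\text{and}\quad\{\phi:\limsup e_n(f_\phi)\le0\text{ a.s.}\}$$
are closed. They are antipodal, and by one-sidedness they cover the circle. By connectedness they meet, so some $f_\phi$ lies in $\mathscr N$.

Let $z_n=-(4n)^{1/p}1_{(0,1/(4n))}$, a function of norm 1. With probability at least $\frac34$, none of $X_1,\dots,X_n$ lies in $(0,1/(4n))$, and then $e_n(z_n)=4^{1/p-1}\ge\frac12$. If $\mathscr N=L^p$, as is the case for $p=1$, put $z'_n=z_n$. Otherwise $p>1$ and $\mathscr N$ is the kernel of a continuous linear functional $\lambda$. Choose $f_0$ with $\lambda(f_0)=1$, and put $z'_n=z_n-\lambda(z_n)f_0$. Here $\lambda(z_n)\to0$, because $z_n\to0$ weakly. In both cases, $(z'_n)$ is a bounded sequence in $\mathscr N$ with
$$\liminf_nP\big(e_n(z'_n)>\tfrac14\big)\ge\tfrac34.\tag{17}$$

For each $k$ and each choice of sign, the set
$$O_k^\pm=\{f\in\mathscr N:P(\pm e_n(f)>0)>\tfrac12\text{ for some }n\ge k\}$$
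is open in $\mathscr N$. It is also dense: for $f\in\mathscr N$ and $\eta>0$, (17) shows that $f\pm\eta z'_n\in O_k^\pm$ for large $n$. By Baire's theorem, some $f$ belongs to all these sets. For this $f$, each of the events $\{e_n(f)>0\text{ i.o.}\}$ and $\{e_n(f)<0\text{ i.o.}\}$ has probability at least $\frac12$. This contradicts one-sidedness. □

**REMARKS.** The loss comes from treating all functions with the same weights. For a single $f\in L^p(F)$, $1<p<2$, the estimator $F_n[f]+\rho_p(n)$ converges from above at the classical rate.

The proof for $p=2$ uses only three-point distributions, so higher moments do not help. It also allows the side to be random. The proof for $p<2$ uses that the side is nonrandom. For statistics symmetric in the observations, this is automatic by the Hewitt–Savage zero–one law.

## 5. One-sided convergence on intervals.

On half-lines, one-sidedness costs only a constant factor. Consider the distribution function equal to $(F_n(x)-\rho_2(n))^+$ for $x<X_{n:n}$ and to 1 elsewhere. It is a.s. uniformly within $O(\rho_2(n))$ of $F$. At each $x$ it is a.s. eventually at most $F(x)$, since $2F(x)(1-F(x))<1$.

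On intervals, Theorem 3.1 gives one-sided convergence with uniform error $o(L_n\rho_2(n))$, for any prescribed $L_n\to\infty$. The last theorem determines when $L_n$ can be removed.

Let $\mathscr D$ be the class of purely atomic distributions on $\mathbb R$ with $\sum_x\sqrt{F\{x\}}<\infty$. This condition is known from the Borisov–Durst theorem on Donsker classes [see Dudley (1999)]. Let $\mathscr U_\varepsilon(F)$ be the set of distributions $F'\ll F$ with $|dF'/dF-1|\le\varepsilon$. Note that $\mathscr U_\varepsilon(F)\subset\mathscr D$ whenever $F\in\mathscr D$. An *estimator* $H_n$ is any probability measure depending measurably on $X_1,\dots,X_n$.

**THEOREM 5.1.** (i) *There are estimators $H_n$ such that, for every $F\in\mathscr D$, $\|H_n-F\|=O(\rho_2(n))$ a.s. and $H_n(A)\to F(A)$ one-sidedly for each Borel set $A$.*

(ii) *Let $F\notin\mathscr D$ and $\varepsilon>0$, and let $H_n$ be any estimators. Suppose that for each $F'\in\mathscr U_\varepsilon(F)$ and each interval $A$, almost surely under $F'$, the difference $H_n(A)-F'(A)$ is eventually nonnegative or eventually nonpositive. Then for some $F'\in\mathscr U_\varepsilon(F)$,*
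$$\limsup_{n\to\infty}\sqrt{\frac n{\log\log n}}\;\|H_n-F'\|=\infty\quad\text{a.s. under }F'.$$

The proof of (ii) combines Lemma 4.2 with an elementary fact about real numbers.

**LEMMA 5.2.** *Let $w_1,\dots,w_J\ge0$, and let $b_0,\dots,b_J$ be real numbers with $|b_l-b_i|\ge w_j$ whenever $i<j\le l$. Then $\max_ib_i-\min_ib_i\ge\sum_jw_j$.*

PROOF. Fix $t>0$, and cut $\{0,\dots,J\}$ between $j-1$ and $j$ whenever $w_j>t$. If there are $\nu(t)$ cuts, there are $\nu(t)+1$ blocks, and values $b_i$ from different blocks are more than $t$ apart. The list of the $b_i$ in increasing order changes block at least $\nu(t)$ times, so at least $\nu(t)$ of its gaps exceed $t$. Integrating over $t$, the sum of the gaps is at least $\int_0^\infty\nu(t)\,dt=\sum_jw_j$. □

PROOF OF THEOREM 5.1. (i) Let $x_n$ be the largest of the heaviest atoms of $G_n$, with the constants (8). By Theorem 3.1(iv), $x_n$ is a.s. eventually equal to a nonrandom atom $x_*$ of $F$. Put
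$$H_n\{x\}=\Big(F_n\{x\}-2\rho_2(n)\sqrt{F_n\{x\}}\Big)^+\qquad(x\ne x_n),$$
and give the remaining mass to $x_n$.

Let $M_x=\sup_nF_n\{x\}$. The maximal inequality for averages, $P(M_x>y)\le F\{x\}/y$, gives
$$E\sqrt{M_x}\le\int_0^\infty\min(1,F\{x\}/z^2)\,dz=2\sqrt{F\{x\}}.$$
Hence $\sum_x\sqrt{M_x}<\infty$ a.s., the sum being over the atoms of $F$. Thus $\|H_n-F_n\|=O(\rho_2(n))$ and $H_n(A)-F_n(A)\to0$ for each $A$, almost surely. The Chung–Smirnov law gives the asserted rate.

Suppose $x_*\notin A$. If $F(A)=0$, then $H_n(A)=0$ a.s. Otherwise, by Fatou's lemma,
$$\liminf_n\frac{F_n(A)-H_n(A)}{\rho_2(n)}\ge2\sum_{x\in A}\sqrt{F\{x\}}\ge2\sqrt{F(A)}>\limsup_n\frac{F_n(A)-F(A)}{\rho_2(n)}\quad\text{a.s.}$$
So $H_n(A)\to F(A)$ from below. If $x_*\in A$, taking complements gives convergence from above.

(ii) Assume without loss of generality that $\varepsilon\le1/8$. Each of the two open half-lines determined by a median of $F$ has probability at most $\frac12$. Since $F\notin\mathscr D$, one of them, say $S$, contains either continuous mass $c>0$ or atoms whose square roots have infinite sum. In both cases $S$ contains disjoint intervals $I_1,I_2,\dots$ with $p_j=F(I_j)>0$ and
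$$\sum_j\sqrt{p_j}=\infty.\tag{18}$$
In the first case take intervals of continuous mass $c/(j(j+1))$, and in the second take singletons. Put $R=S^c$, and sample from the random distribution $F_\theta\in\mathscr U_\varepsilon(F)$ given by (13).

Fix $J$, and relabel $I_1,\dots,I_J$ from left to right. Partition $S$ into consecutive intervals $A_1,\dots,A_J$ with $I_j\subset A_j$. Put $b_0(n)=0$ and
$$b_l(n)=\frac{(H_n-F_\theta)(A_1\cup\dots\cup A_l)}{\rho_2(n)}\qquad(1\le l\le J).$$
If $i<j\le l$, the interval $A_{i+1}\cup\dots\cup A_l$ contains $I_j$ and misses $R$, so Lemma 4.2 applies to its indicator. There are finitely many such triples. Hence a.s. there are infinitely many $n$ at which
$$|b_l(n)-b_i(n)|\ge\tfrac19\sqrt{p_j}\quad\text{for all }i<j\le l.$$
The error on any interval is at most $2\|H_n-F_\theta\|$. Lemma 5.2 therefore gives
$$\limsup_{n\to\infty}\frac{\|H_n-F_\theta\|}{\rho_2(n)}\ge\frac1{18}\sum_{j=1}^J\sqrt{p_j}\quad\text{a.s.}$$
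By (18), the left side is a.s. infinite. By Fubini's theorem, $F'=F_\theta$ has the required property for almost every $\theta$. □
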